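# Sharp bounds on the vanishing subspaces of depth three circuits with top fan-in two

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha's reconstruction algorithms for depth three circuits with top fan-in two begin by listing the codimension two subspaces on which the non-linear part of the input vanishes. He showed that a circuit of degree $d$ and rank $r\ge5$ has at most $3d^7$ such subspaces. We determine how many there can be.

- **[Any field]** There are at most $d^3-2d^2+2d$. This number is attained for every $d=2^k+1$ with $k\ge1$.
- **[Given rank]** There are $O(d^{2+1/s})$, where $s=\lfloor (r-3)/2\rfloor$. For every $r$, this is attained up to an absolute constant for infinitely many $d$.
- **[Characteristic zero]** There are at most $\frac{r}{r-4}\,d(d-2)$, while a generic circuit has at least $d^2$.

## 1 Introduction

A homogeneous depth three circuit with top fan-in two computes a polynomial $f=G\times(T_1+T_2)$, where $G,T_1,T_2$ are products of linear forms and $\gcd(T_1,T_2)=1$. The problem of recovering such a circuit from evaluations of $f$ was studied in [Shp09, KS09, Sin16]. Over finite fields, the algorithms of [Shp09, KS09] search through all linear forms in a few variables, which is expensive when the field is large.

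Sinha [Sin22] avoided this search. He divides $f$ by all of its linear factors, computes the codimension two subspaces on which the quotient vanishes, and reads off candidates for the factors of $T_1T_2$ from these subspaces. The method works because there are at most $3d^7$ of them once the rank is at least five [Sin22, Proposition 1]. Vanishing subspaces have since been used to reconstruct circuits of top fan-in three [SS25] and of any constant top fan-in [SSV25]. Any polynomial bound suffices for these applications, and the true number does not seem to have been studied.

Setting one factor of $T_1$ and one factor of $T_2$ to zero accounts for at most $d^2$ subspaces. On every other vanishing subspace, the two gates are non-zero and cancel each other. We ask how often this can happen.

**(Q1)** What is the largest number of vanishing subspaces for a circuit of degree $d$ and rank at least five?

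**(Q2)** How does the answer depend on the rank and on the characteristic? In particular, when is it $O(d^2)$?

We answer both questions.

### 1.1 Our Results

**Notation and preliminaries.** Let $\mathbb F$ be any field. A $\Sigma\Pi\Sigma(2,n,d,\mathbb F)$ circuit is a sum of two products of $d$ linear forms in $n$ variables over $\mathbb F$. When it is written as $G\times(T_1+T_2)$ as above, its *rank* is the dimension of the span of the linear factors of $T_1T_2$. We use the following notation from [Sin22].

- $rank(f)$ is the least rank of such a circuit computing $f$.
- $NonLin(f)$ is $f$ divided by all of its linear factors.
- $\mathcal S(h)$ is the set of codimension two subspaces of $\mathbb F^n$ on which $h$ restricts to the zero polynomial.

In the three upper bounds below, $f$ is computable by a $\Sigma\Pi\Sigma(2,n,d,\mathbb F)$ circuit and $rank(f)=r\ge5$.

**Theorem 1 (Any field).** *We have*
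$$|\mathcal S(NonLin(f))|\le d^3-2d^2+2d.$$
*For every $q=2^k$ with $k\ge1$, equality holds for a polynomial of degree $d=q+1$ and rank $5$ over $\mathbb F_q$.*

**Theorem 2 (Given rank).** *Let $s=\lfloor (r-3)/2\rfloor$. Then*
$$|\mathcal S(NonLin(f))|\le 178\,d^{2+1/s}.$$
*For every $r\ge5$ and every prime power $q$, some polynomial of degree $d=2q^s$ and rank $r$ over $\mathbb F_q$ has $|\mathcal S(NonLin(f))|\ge\frac18 d^{2+1/s}$.*

**Theorem 3 (Characteristic zero).** *If $\mathbb F$ has characteristic zero, then*
$$|\mathcal S(NonLin(f))|\le \frac{r}{r-4}\,d(d-2).$$
*Whenever $5\le r\le 2d$, some polynomial of degree $d$ and rank $r$ has at least $d^2$ such subspaces. The upper bound is attained for $r=2d$ and for $(d,r)=(3,5)$.*

We make a few remarks on these statements.

- The optimal exponent is $3$ for ranks $5$ and $6$, it is $5/2$ for ranks $7$ and $8$, it is $7/3$ for ranks $9$ and $10$, and so on. For $r=\Omega(\log d)$ the bound is $O(d^2)$ over every field. This includes the whole high rank range of [Sin22].

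- The set of candidate linear forms in [Sin22] has size at most $|\mathcal S(NonLin(f))|^2$. Its bound therefore drops from $9d^{14}$ to $d^6$, and to $O(d^4)$ in the high rank range.

- Rank five is needed, since $x_1y_1-x_2y_2$ vanishes on $2(q+1)$ subspaces over $\mathbb F_q$.

- The closest results in geometry count lines on a surface of degree $d$ in $\mathbb P^3$. A non-ruled surface has at most $d^4$ lines, and in characteristic zero the classical bound is $d(11d-24)$; see [Kol15]. For smooth surfaces the sharp bound is $d^2(d^2-3d+3)$ [PRS24]. When such bounds apply to a general surface section of $NonLin(f)$, they are weaker than Theorems 1 and 3. In fact the bound of [PRS24] is attained, over $\overline{\mathbb F}_q$, by the rank four circuit $(x_1^qx_2-x_1x_2^q)+(y_1^qy_2-y_1y_2^q)$.

- In odd characteristic, Theorem 2 shows that the order $d^3$ is still attained. We do not determine the exact maximum there.

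The proof of Theorem 2 uses the following weighted form of the Loomis–Whitney inequality [LW49].

**Proposition 1.** *Let $2\le k\le m$, and let $\Omega$ be a finite set with positive weights. Each $\omega\in\Omega$ has a position $z(\omega)=(z_1,\dots,z_m)$, a set $I(\omega)\subseteq[m]$ of size $k$, and a label $y_i(\omega)\in[d]$ for each $i\in I(\omega)$. Suppose that for all $i$ and $y$, the elements with $i\in I(\omega)$ and $y_i(\omega)=y$ satisfy two conditions:*

*(a) their positions agree outside coordinate $i$;*

*(b) those at any one position have total weight at most $1$.*

*Then the total weight of $\Omega$ is at most $(md/k)^{k/(k-1)}$.*

### 1.2 Ideas and analysis of the main proofs

View linear forms as points of a projective space. Colour the factors of $T_1$ red and those of $T_2$ blue. A codimension two subspace corresponds to a line $U$ of linear forms. If the gates cancel modulo $U$, unique factorization matches red factors with blue ones, and the line through each matched pair meets $U$. This observation is the starting point of [Sin22], and similar matchings appear in rank bounds for identities [SS11].

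#### 1.2.1 Theorem 1: Key ideas

Three general lines in $\mathbb P^4$ have exactly one common transversal. So the partners of three red factors ought to determine $U$, which suggests the bound $d(d-1)(d-2)$ for the cancelling subspaces. In characteristic two, the sharply $3$-transitive action of $SL_2(\mathbb F_q)$ on a conic realizes every choice of partners.

**Comparison with the proof in [Sin22].** The difficulty is that the three lines need not be general. The proof in [Sin22] allows all triples of red–blue lines, and then spends a further factor of $d$. We fix one red factor, divide a unit of weight for $U$ among its possible partners, and control degenerate positions using smaller circuits that also vanish modulo $U$.

#### 1.2.2 Theorem 2: Key ideas

Choose a basis among the factors. Each basis element is joined to a partner by a line that meets $U$. If about half of these lines meet $U$ in the same point, that point has many projections with only $d$ possible values, and Proposition 1 shows that there are few such points. Otherwise, about half of them miss the points of $U$ used by one suitably chosen basis element $\ell$. We then apply Proposition 1 to the plane $U+\ell$. Both cases give the same exponent.

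#### 1.2.3 Theorem 3: Key ideas

The Hessian determinant of a form in $r$ variables vanishes to order at least $r-4$ along each of its codimension two vanishing subspaces. Finding linear subspaces inside a Hessian is a classical idea; see the treatment of the Segre cubic and the Burkhardt quartic in [Hun96]. To apply Bézout's theorem, we prove that no non-linear irreducible factor of $T_1+T_2$ divides its own Hessian determinant.

## 2 Preliminaries

### 2.1 Notations and definitions

Let $\mathbb K$ be the algebraic closure of $\mathbb F$. A *point*, *line* or *plane* is a space of linear forms over $\mathbb K$ of dimension $1$, $2$ or $3$. We identify a non-zero form with the point it spans, and write $\langle\cdot\rangle$ for span.

For a space $V$ of linear forms, $\mathbb K[V]$ is the ring it generates and $(V)$ is the ideal it generates. The quotient by $(V)$ is a polynomial ring, so it has unique factorization. A line $U$ is a *line of $h$* if $h\in(U)$. Thus $\mathcal S(h)$ corresponds to the lines of $h$ defined over $\mathbb F$. Our upper bounds count all lines over $\mathbb K$.

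For the upper bounds, fix a circuit of rank $r\ge5$. Deleting $G$ changes neither the non-linear part nor the rank of the circuit, and our bounds increase with $d$. So we may assume $G=1$. After changing the sign of $T_2$, write
$$P=T_1-T_2,\qquad N=NonLin(P),\qquad \deg T_1=\deg T_2=d.$$
Since $r\le 2d$, we have $d\ge3$.

**Definition 2.1 (Gate forms).** Write $T_1$ as a product of $d$ *red* forms and $T_2$ as a product of $d$ *blue* forms. These are the *gate forms*. They are always counted with repetition, and we write $E$ for their span. Two gate forms are *opposite* if their colours differ. Opposite forms are never proportional.

**Definition 2.2 (Transversals).** A *transversal* is a line $U\subseteq E$ of $P$ that contains no gate form and no linear factor of $P$. The set of transversals is $\mathcal T$.

**Definition 2.3 (Classes and balanced subspaces).** Let $F\subseteq E$ be a subspace. The gate forms outside $F$ are partitioned into *classes over $F$* by proportionality modulo $F$. We call $F$ *balanced* if every class $J$ has equally many red and blue forms, and then write $n_J$ for this number. A balanced $F$ also contains equally many red and blue forms, and we write $d_F$ for this number. Thus $d_F+\sum_J n_J=d$.

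If $F$ contains no gate form and $P\in(F)$, then $F$ is balanced by unique factorization modulo $F$. Every subspace containing a balanced subspace is balanced. In particular, every subspace that contains a transversal is balanced.

**Definition 2.4 (Local polynomials).** Let $F$ be balanced, and let $T_i^F$ be the product of the gate forms of $T_i$ that lie in $F$. Rescale the members of each class $J$ so that they are equal modulo $F$. Let $A_J$ and $B_J$ be the products of its rescaled red and blue members. There is a unique $\lambda_F\in\mathbb K^*$ such that
$$\frac{T_1}{T_2}=\frac{T_1^F}{\lambda_FT_2^F}\prod_J\frac{A_J}{B_J}.\tag{1}$$
It is also characterized by $T_2/T_2^F\equiv\lambda_F\,T_1/T_1^F \pmod F$. Put
$$P_F=T_1^F-\lambda_FT_2^F,\qquad Q_J=A_J-B_J.$$
The form $Q_J$ is non-zero of degree $n_J$. If $d_F\ge1$, then $P_F\in\mathbb K[F]$ is non-zero of degree $d_F$.

### 2.2 Known results

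Besides Bézout's theorem for plane curves and basic properties of entropy, we use two classical facts.

**Lemma 2.1 (Subspace polynomials [Ore33]).** *If $V$ is a finite $\mathbb F_q$-subspace of a field containing $\mathbb F_q$, then $A_V(X)=\prod_{v\in V}(X+v)$ is a linear combination of the powers $X^{q^i}$. In particular, it is $\mathbb F_q$-linear in $X$ and vanishes on $V$.*

**Lemma 2.2 (Linearity of Gauss fibres; see [Zak93, Chapter I]).** *Let $X$ be an irreducible projective hypersurface over an algebraically closed field of characteristic zero. Its Gauss map sends a smooth point to its tangent hyperplane. The closure of the fibre of this map through a general point of $X$ is a linear subspace.*

### 2.3 Basic facts about transversals

**Lemma 2.3.** *Let $h$ be a non-zero form.*

1. *If a point $c$ does not divide $h$, then at most $\deg h$ lines of $h$ pass through $c$.*
2. *If $h\in\mathbb K[F]$ has no linear factor over $\mathbb K$, then every line of $h$ lies in $F$.*
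3. *If $h$ has no linear factor over $\mathbb K$, then all circuits of top fan-in two that compute $h$ have the same rank.*

*Proof.* Distinct lines of $h$ through $c$ give non-proportional linear factors of $h$ modulo $c$. This proves Part 1.

For Part 2, let $U$ be a line of $h$. The ideal $(U)\cap\mathbb K[F]$ is generated by $U\cap F$. If $\dim(U\cap F)\le1$, then $h$ is zero or has a linear factor. Hence $U\subseteq F$.

For Part 3, every circuit for $h$ has constant $G$. The red–blue lines of one circuit are lines of $h$. By Part 2, they lie in the span of the gate forms of any other circuit. So all these spans coincide. ∎

**Lemma 2.4.** *The polynomial $N$ has no linear factor over $\mathbb K$, and it has at most $d^2+|\mathcal T|$ lines.*

*Proof.* Let $c$ be a linear factor of $P$ over $\mathbb K$. Then $T_1\equiv T_2\not\equiv0\pmod c$, so every gate form lies on a red–blue line through $c$. Since $r\ge3$, there are two distinct such lines. Both are defined over $\mathbb F$, and hence so is their common point $c$. Therefore $c\nmid N$.

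Let $t=\deg N$. By Lemma 2.3, every line of $N$ lies in $E$. A line of $P$ that contains a blue form is a line of $T_1$, so it also contains a red form. Hence a line of $N$ that is not a transversal passes through one of the $d$ red forms or one of the $d-t$ linear factors of $P$. There are at most $(2d-t)t\le d^2$ such lines. ∎

**Lemma 2.5.** *Let $F$ be balanced, and let $V\subseteq F$ be a subspace containing no gate form. Then $P\in(V)$ if and only if $P_F\in(V)$ and $Q_J\in(V)$ for every class $J$ over $F$.*

*Proof.* Equation (1) can be reduced modulo $V$. This gives the "if" direction.

Conversely, suppose $P\in(V)$. Match the red and blue forms so that matched forms are proportional modulo $V$. This matching preserves the classes over $F$. Two rescaled members of a class are equal and non-zero modulo $F$. So if they are proportional modulo $V$, they are equal modulo $V$. Hence $A_J\equiv B_J\pmod V$ for all $J$, and (1) gives $P_F\in(V)$. ∎

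**Lemma 2.6.** *The following hold.*

1. *Every point lies on at most $d$ transversals.*
2. *If $F$ is balanced and $J$ is a class over $F$, then some set of at most $n_J$ points meets every transversal contained in $F$.*
3. *A proper subspace of $E$ contains at most $d^2$ transversals.*

*Proof.* A point on a transversal does not divide $P$, so Part 1 follows from Lemma 2.3.

For Part 2, fix a red form $a\in J$, and let $U\subseteq F$ be a transversal. Some blue form $b$ is proportional to $a$ modulo $U$. Then $b\in J$, and $\langle a,b\rangle$ meets $U$. Since $a\notin F$, the point of intersection is $\langle a,b\rangle\cap F$. There are $n_J$ choices for $b$.

Part 3 follows from Parts 1 and 2. ∎

**Definition 2.5 (Anchors and weights).** An *anchor* is a line $L=\langle a,b\rangle$ spanned by opposite gate forms. If a transversal $U$ meets $L$, then $\Pi=U+L=U+a$ is a balanced plane, and we put $w_L(U)=1/d_\Pi$. Otherwise we put $w_L(U)=0$.

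Fix a gate form $a$ and a transversal $U$. The line $\langle a,b\rangle$ meets $U$ exactly when $b\in U+a$, and $d_{U+a}$ forms opposite to $a$ have this property. Therefore
$$\sum_{b\text{ opposite to }a}w_{\langle a,b\rangle}(U)=1.\tag{2}$$

## 3 The Bound over Any Field: Proof of Theorem 1

The upper bound comes from the following lemma.

**Lemma 3.1.** *For every anchor $L$, we have $\sum_{U\in\mathcal T}w_L(U)\le(d-1)(d-2)$.*

Fix a red form $a$ and sum (2) over all transversals. Lemma 3.1 gives $|\mathcal T|\le d(d-1)(d-2)$. By Lemma 2.4, the number of lines of $N$ is at most
$$d^2+d(d-1)(d-2)=d^3-2d^2+2d.$$
It remains to prove Lemma 3.1 and to give the extremal example.

### 3.1 Transversals in a plane

**Lemma 3.2.** *A balanced plane $\Pi$ with $d_\Pi\ge1$ contains at most $d_\Pi(d-d_\Pi-1)$ transversals.*

*Proof.* Since $r\ge5$, there are at least two classes over $\Pi$. So every class has $n_J\le\nu$, where $\nu=d-d_\Pi-1$.

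Write $P_\Pi=c_1\cdots c_k\,h$, where the $c_i\in\Pi$ are linear and $h$ has no linear factor. By Lemma 2.5, every transversal in $\Pi$ passes through some $c_i$ or is a line of $h$.

Suppose that $c_i$ lies on a transversal. Then $c_i$ is not a gate form and does not divide $P$. By Lemma 2.5 with $V=c_i$, it fails to divide some $Q_J$. All transversals in $\Pi$ are lines of this $Q_J$, so at most $\nu$ of them pass through $c_i$.

By Lemma 2.6, a set of at most $\nu$ points meets all transversals in $\Pi$. Each of these points lies on at most $\deg h$ lines of $h$. The total is at most $k\nu+\nu\deg h=d_\Pi\nu$. ∎

### 3.2 Proof of Lemma 3.1

Let $L=\langle a,b\rangle$. Call a plane containing $L$ *thick* if it contains a gate form outside $L$, and *thin* otherwise. Call a transversal $U$ meeting $L$ thick or thin according to the plane $U+L$.

**Thick transversals.** Let $g$ be the number of thick planes that contain a transversal. Such a plane $\Pi$ is balanced and contains at least three gate forms, so $d_\Pi\ge2$. By Lemma 3.2, the thick transversals have total weight at most $g(d-3)$.

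Choose a colour that occurs on $L$ no more often than the other. Each of the $g$ planes contains a form of this colour outside $L$. Hence $g\le d-1$, and we are done if there are no thin transversals.

Assume that there is a thin transversal. Then $L$ contains the same number $\alpha\ge1$ of red and blue forms, and every thin transversal has weight $1/\alpha$. Let $R_i$ be the product of the gate forms of $T_i$ outside $L$. Write
$$R_1\equiv DS_1,\qquad R_2\equiv DS_2\pmod L,$$
where $S_1,S_2$ are coprime modulo $L$. They have the same degree $e$. Each of the $g$ thick planes contains both a red and a blue form outside $L$, so it contributes a linear factor to $D$. Thus
$$g+e\le d-\alpha\le d-1.\tag{3}$$

**Thin transversals when $e=0$.** In this case $L$ is balanced. For a thin transversal $U$ we have $\lambda_{U+L}=\lambda_L$, and so $P_{U+L}=P_L$. This is a non-zero binary form of degree $\alpha$. By Lemma 2.5, $U$ passes through one of its at most $\alpha$ linear factors $c\in L$.

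Such a point $c$ does not divide $P$, so it lies on at most $d$ lines of $P$. One of them is $L$, which is not a transversal. The thin transversals therefore have total weight at most $\alpha(d-1)/\alpha=d-1$. The weight of all transversals is at most
$$(d-1)(d-3)+(d-1)=(d-1)(d-2).$$

**Thin transversals when $e\ge1$.** Fix a red form $\ell\notin L$ that divides $S_1$ modulo $L$. Each thin transversal $U$ lies in the balanced four-dimensional space $F=U+L+\ell$.

For such an $F$, let $D',S_1',S_2'$ be the products of those linear factors of $D,S_1,S_2$ that lie in $F/L$. Both $F$ and $L$ contain equally many red and blue forms. Hence $S_1'$ and $S_2'$ have the same degree $e_F$, and $e_F\ge1$ because $\ell\in F$. Two distinct such spaces $F$ meet in $L+\ell$, and $\ell$ does not divide $S_2$ modulo $L$. Counting the factors of $S_2$ gives
$$\sum_F e_F\le e.\tag{4}$$

**Claim 3.1.** *Every point $c$ lies on at most $\max(\alpha,e_F)$ thin transversals contained in $F$.*

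*Proof.* We may assume that $c$ lies on at least one, so $c$ is not a gate form.

Suppose $c\notin L$. All these transversals lie in the thin plane $\Pi=L+c$ and are lines of $P_\Pi$. This is a non-zero form of degree $\alpha$ in $\mathbb K[L]$, so it is not divisible by $c$. Lemma 2.3 gives the bound $\alpha$.

Suppose $c\in L$. Modulo $c$, every gate form on $L$ is a non-zero multiple of $a$. Hence
$$P_F\equiv a^\alpha h\pmod c,\qquad h=\kappa_1R_1'-\kappa_2R_2',$$
where $\kappa_1,\kappa_2\ne0$ and $R_i'$ is the product of the gate forms of $T_i$ in $F\setminus L$. Reducing further,
$$h\equiv D'\,(\kappa_1'S_1'-\kappa_2'S_2')\pmod L$$
with $\kappa_1',\kappa_2'\neq0$. The expression in parentheses is non-zero, since $S_1',S_2'$ are coprime and have positive degree $e_F$.

Let $\langle c,u_1\rangle,\dots,\langle c,u_k\rangle$ be distinct thin transversals in $F$. They are lines of $P_F$ and do not contain $a$. So $u_1\cdots u_k$ divides $h$ modulo $c$, and hence modulo $L$. Each $u_j$ is non-zero modulo $L$, and by thinness it does not divide $D'$. Therefore $u_1\cdots u_k$ divides $\kappa_1'S_1'-\kappa_2'S_2'$ modulo $L$, which gives $k\le e_F$. ∎

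We have $F\ne E$ and $d_F\ge\alpha+1\ge2$. By Lemma 2.6, a set of at most $d-2$ points meets every transversal in $F$. By Claim 3.1, the thin transversals in $F$ have total weight at most
$$(d-2)\max(\alpha,e_F)/\alpha\le(d-2)e_F.$$
By (3) and (4), the weight of all transversals is at most $g(d-3)+e(d-2)\le(d-1)(d-2)$. This proves Lemma 3.1. ∎

### 3.3 A circuit attaining the bound

Let $q=2^k$. For $v\in\mathbb F_q^2$, define linear forms in the five variables $x_1,x_2,y_1,y_2,z$ by
$$X(v)=v_1^2x_1+v_1v_2z+v_2^2x_2,\qquad Y(v)=v_1^2y_1+v_1v_2z+v_2^2y_2.$$
Let $\mathcal R=\{(1,t):t\in\mathbb F_q\}\cup\{(0,1)\}$, a set of representatives for $\mathbb P^1(\mathbb F_q)$. Put
$$f=\prod_{v\in\mathcal R}X(v)-\prod_{v\in\mathcal R}Y(v).$$
This circuit has degree $d=q+1$ and rank $5$. Setting $z=0$ gives $x_1^qx_2+x_1x_2^q+y_1^qy_2+y_1y_2^q$, whose partial derivatives are the $q$-th powers of the four variables. It defines a smooth surface and is therefore irreducible. So $f$ is irreducible over $\mathbb K$. Hence $NonLin(f)=f$, and $rank(f)=5$ by Lemma 2.3.

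The polynomial $f$ vanishes on the $d^2$ distinct subspaces $X(v)=Y(v')=0$, where $v,v'\in\mathcal R$.

Now let $g\in SL_2(\mathbb F_q)$, and let $e_1,e_2$ be the standard basis. In characteristic two,
$$X(gv)=v_1^2\,X(ge_1)+v_1v_2\,(\det g)\,z+v_2^2\,X(ge_2).$$
So $Y(v)=X(gv)$ for all $v$ on the subspace
$$W_g=\{y_1=X(ge_1),\ y_2=X(ge_2)\}.$$

Since $g$ permutes $\mathbb P^1(\mathbb F_q)$, we have $\prod_{v\in\mathcal R}X(gv)=\chi(g)\prod_{v\in\mathcal R}X(v)$ for a character $\chi:SL_2(\mathbb F_q)\to\mathbb F_q^*$. The group is generated by elementary matrices, which have order two, while $|\mathbb F_q^*|$ is odd. Hence $\chi=1$, and $f$ vanishes on $W_g$.

The form $X(v)$ determines $v$, so the $W_g$ are distinct. No red form vanishes on $W_g$, so they differ from the first $d^2$ subspaces. There are $q^3-q=d(d-1)(d-2)$ of them. This completes the proof of Theorem 1. ∎

## 4 Dependence on the Rank: Proof of Theorem 2

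Recall that $s\ge1$ and $r\in\{2s+3,\,2s+4\}$. The set $\mathcal T$ is finite by Section 3.

Choose a basis $\ell_1,\dots,\ell_r$ of $E$ among the gate forms, and use coordinates in this basis. Let $Z_i$ be the set of points on the lines joining $\ell_i$ to its $d$ opposite forms. For a transversal $U$, let $D_i(U)$ be the set of points of $U$ that lie in $Z_i$. By (2), this set is non-empty.

### 4.1 Transversals through rich points

Call a point *rich* if it is not a gate form and lies in at least $s+2$ of the sets $Z_i$.

**Lemma 4.1.** *At most $9d^{2+1/s}$ transversals contain a rich point.*

*Proof.* Give each rich point $c$ weight $1$. Its position is its coordinate vector, scaled so that the first non-zero entry is $1$. Say this entry has index $j$. Let $I(c)$ consist of $s+1$ indices $i\ne j$ with $c\in Z_i$. For each of these, the label $y_i$ is a form opposite to $\ell_i$ with $c\in\langle\ell_i,y_i\rangle$.

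After coordinate $i$ is deleted, $c$ is proportional to $y_i$, and its first non-zero entry is still $1$. So condition (a) of Proposition 1 holds. Condition (b) holds because distinct points have distinct positions.

Since $r/(s+1)\le3$, every finite set of rich points has size at most $(3d)^{1+1/s}\le9d^{1+1/s}$. Each point lies on at most $d$ transversals. ∎

### 4.2 Good indices

Let $\mathcal T'$ be the set of transversals with no rich point. An index $i_0$ is *good* for $U$ if at least $s+2$ indices $i$ satisfy $D_i(U)\not\subseteq D_{i_0}(U)$. Otherwise it is *bad*.

**Lemma 4.2.** *Every $U\in\mathcal T'$ has at least $r/4$ good indices.*

*Proof.* Write $D_i=D_i(U)$, and let $\gamma$ be the number of good indices. Every point belongs to $D_i$ for at most $s+1$ indices $i$.

If $j$ is bad, then at least $r-s-1$ indices $i$ satisfy $D_i\subseteq D_j$. Since $r-s-1>r/2$, the sets $D_j$ and $D_{j'}$ of two bad indices contain a common $D_i$. In particular, they intersect.

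Consider the inclusion-minimal members of $\{D_j: j\text{ bad}\}$. If there is at most one, all sets with bad index share a point. Then at most $s+1$ indices are bad, and $\gamma>r/2$.

Otherwise take two distinct minimal members. Each contains $D_i$ for at least $r-s-1\ge s+2$ indices $i$. By minimality, it equals $D_i$ for at least $s+2-\gamma$ of them. The two members share a point, so $2(s+2-\gamma)\le s+1$. Thus $\gamma\ge(s+3)/2\ge r/4$. ∎

### 4.3 Counting the remaining transversals

**Lemma 4.3.** *We have $|\mathcal T'|\le168\,d^{2+1/s}$.*

*Proof.* For each $U\in\mathcal T'$ and each index $i_0$ that is good for $U$, fix the following data:

- a set $I(U,i_0)$ of exactly $s+2$ indices $i$ with $D_i(U)\not\subseteq D_{i_0}(U)$;
- for each such $i$, a point $c_i\in D_i(U)\setminus D_{i_0}(U)$;
- for each such $i$, a form $y_i$ opposite to $\ell_i$ with $c_i\in\langle\ell_i,y_i\rangle$.

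Note that $i_0\notin I(U,i_0)$.

For each index $i_0$ and each form $b$ opposite to $\ell_{i_0}$, fix an index $j_1\ne i_0$ at which $b$ has a non-zero coordinate. A *frame* is a triple $(i_0,b,j_2)$ with $j_2\notin\{i_0,j_1\}$, and its anchor is $L=\langle\ell_{i_0},b\rangle$. There are at most $r^2d$ frames.

We say that $U\in\mathcal T'$ *belongs* to this frame if $i_0$ is good for $U$, the line $U$ meets $L$, and exactly one of $j_1,j_2$ lies in $I(U,i_0)$. It then has weight $w_L(U)$ in the frame. Let $\Sigma$ be the sum of these weights over all frames.

**A lower bound on $\Sigma$.** Fix $U$, a good index $i_0$, and $b$ such that $U$ meets $L$. If $j_1\in I(U,i_0)$, there are $r-s-3\ge s$ suitable indices $j_2$. If not, there are $s+2$. By (2) and Lemma 4.2,
$$\Sigma\ge \frac{rs}{4}\,|\mathcal T'|.\tag{5}$$

**Two properties of a frame.** Fix a frame. Let $U$ belong to it, put $\Pi=U+L$, and let $i\in I(U,i_0)$.

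**(A)** *We have $\Pi+\ell_i=L+\langle\ell_i,y_i\rangle$.*

All points of $L$ lie in $Z_{i_0}$, so $c_i\notin L$ and $\Pi=L+c_i$. Also $c_i$ is not a gate form, so $\langle\ell_i,c_i\rangle=\langle\ell_i,y_i\rangle$. This proves (A).

**(B)** *Fix $\Pi$, $i$ and $y$ with $\ell_i\notin\Pi$. The members of the frame with plane $\Pi$, with $i\in I(U,i_0)$ and with $y_i=y$ have total weight at most $1$.*

All these members have the same point $c_i$, namely $c=\Pi\cap\langle\ell_i,y\rangle$, and $c\notin Z_{i_0}$. If $c$ divided $P_\Pi$, unique factorization would give an opposite form proportional to $\ell_{i_0}$ modulo $c$. That would put $c$ in $Z_{i_0}$. So $c\nmid P_\Pi$. By Lemmas 2.3 and 2.5 there are at most $d_\Pi$ such members, and each has weight $1/d_\Pi$. This proves (B).

**An upper bound on $\Sigma$.** For the fixed frame, put
$$E'=\langle\ell_i:i\ne j_1,j_2\rangle,\qquad H=E'+b.$$
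Then $H$ is a hyperplane of $E$ containing $L$. Also $\ell_{j_2}\notin H$, because coordinate $j_1$ of $b$ is non-zero. We divide the members of the frame into three cases.

*Case 1: $U\not\subseteq H$.* The map $\Pi\to E/E'$ is onto, and its kernel is spanned by $\ell_{i_0}$. So the coordinates $i_0,j_1,j_2$ form a coordinate system on $\Pi$. For each of the other $r-3$ indices $i$, we have $\ell_i\notin\Pi$, and coordinate $i$ on $\Pi$ is a linear function $z_i$ of those three.

Give $U$ the position $(z_i)_i$, the index set $I(U,i_0)\setminus\{j_1,j_2\}$ of size $s+1$, and the labels $y_i$. The space $\Pi+\ell_i$ determines every $z_{i'}$ with $i'\ne i$, so (A) gives condition (a) of Proposition 1. The position determines $\Pi$, so (B) gives condition (b). Since $r-3\le2(s+1)$, these members have total weight at most $(2d)^{1+1/s}\le4d^{1+1/s}$.

*Case 2: $U\subseteq H$ and $\ell_{j_1}\notin H$.* Let $i$ be the element of $\{j_1,j_2\}$ that lies in $I(U,i_0)$. Then $\Pi\subseteq H$ and $\ell_i\notin H$, so $\Pi=(\Pi+\ell_i)\cap H$. By (A), the pair $(i,y_i)$ determines $\Pi$. By (B), these members have total weight at most $2d$.

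*Case 3: $U\subseteq H$ and $\ell_{j_1}\in H$.* Here $H=\langle\ell_i:i\ne j_2\rangle$, and we count over all frames at once. For each $j_2$, this hyperplane contains at most $d^2$ transversals by Lemma 2.6. By (2), each has total weight at most $r$ over all pairs $(i_0,b)$. So this case contributes at most $r^2d^2$ to $\Sigma$.

Adding the three cases gives
$$\Sigma\le r^2d\,\bigl(4d^{1+1/s}+2d\bigr)+r^2d^2\le7r^2d^{2+1/s}.$$
The lemma follows from (5) and $r/s\le6$. ∎

By Lemmas 2.4, 4.1 and 4.3, the polynomial $N$ has at most $(1+9+168)\,d^{2+1/s}$ lines. This is the upper bound in Theorem 2.

### 4.4 Circuits attaining the exponent

Let each of $V$ and $V'$ be the $\mathbb F_q$-span of $s$ variables. Take the two sets of variables to be disjoint if $r=2s+4$, and to share exactly one variable if $r=2s+3$. With four further variables $x_1,x_2,y_1,y_2$, put
$$f=A_V(x_1)A_{V'}(y_1)-A_V(x_2)A_{V'}(y_2).$$
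This circuit has degree $d=2q^s$ and rank $r$. Setting the variables of $V$ and $V'$ to zero gives $(x_1y_1-x_2y_2)^{q^s}$. So $f$ has no linear factor, and $rank(f)=r$ by Lemma 2.3.

For $\lambda\in\mathbb F_q$, $v\in V$ and $v'\in V'$, consider the subspace
$$x_1=\lambda x_2+v,\qquad y_2=\lambda y_1+v'.$$
By Lemma 2.1, on this subspace $A_V(x_1)=\lambda A_V(x_2)$ and $A_{V'}(y_2)=\lambda A_{V'}(y_1)$. So $f$ vanishes on it. These subspaces are distinct, and their number is
$$q^{2s+1}=(d/2)^{2+1/s}\ge\tfrac18\,d^{2+1/s}.$$
This completes the proof of Theorem 2. ∎

## 5 Characteristic Zero: Proof of Theorem 3

Assume that $\mathbb K$ has characteristic zero. Take a basis of $E$ as the variables $x_1,\dots,x_r$. Let $h$ be an irreducible factor of $N$ over $\mathbb K$. By Lemma 2.4, its degree $t$ is at least $2$. Let $\mathbf H$ be the $r\times r$ Hessian matrix of $h$.

**Lemma 5.1.** *The polynomial $h$ does not divide $\det\mathbf H$.*

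We first deduce the theorem. Let $U$ be a line of $h$. It lies in $E$, so we may choose coordinates with $U=\langle x_1,x_2\rangle$. Then $\partial_i\partial_jh\in(U)$ for all $i,j\ge3$. Every term of the determinant uses at least $r-4$ such entries, so $\det\mathbf H\in(U)^{r-4}$.

Restrict $h$ and $\det\mathbf H$ to a general projective plane in $\mathbb P^{r-1}$. By Lemma 5.1, we obtain coprime forms of degrees $t$ and $r(t-2)$. The lines of $h$ give distinct common zeros, at each of which the second form has multiplicity at least $r-4$. By Bézout's theorem, $h$ has at most $\frac r{r-4}\,t(t-2)$ lines.

Every line of $N$ is a line of one of its irreducible factors. The degrees of these factors sum to at most $d$, so the numbers $t(t-2)$ sum to at most $d(d-2)$. This proves the upper bound.

For the lower bound, choose $2d$ gate forms spanning dimension $r$, with every four of them independent. A linear factor of $T_1-T_2$ would force two red and two blue forms into one plane, so there is none. By Lemma 2.3 the polynomial has rank $r$, and its $d^2$ red–blue lines are distinct. When $r=2d$, the upper bound equals $d^2$.

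For $(d,r)=(3,5)$, take the Segre cubic
$$x_1x_2x_3-y_1y_2(x_1+x_2+x_3-y_1-y_2).$$
Every four of its gate forms are independent. Besides the nine red–blue subspaces, it vanishes on the six subspaces $y_1=x_i,\ y_2=x_j$ with $i\ne j$. This gives $15$, which equals the upper bound.

### 5.1 Proof of Lemma 5.1

Suppose that $h$ divides $\det\mathbf H$. Let $X\subset\mathbb P^{r-1}$ be the hypersurface $h=0$.

**The Gauss fibres contain projective lines.** At a smooth point $x\in X$, choose $v\neq0$ with $\mathbf H(x)v=0$. Euler's identity gives $\mathbf H(x)x=(t-1)\nabla h(x)\ne0$. So $v$ is not proportional to $x$, and by symmetry of $\mathbf H$ we have $\nabla h(x)\cdot v=0$. Thus $v$ gives a non-zero tangent vector in the kernel of the differential of the Gauss map.

In characteristic zero, it follows that the general fibre of this map has positive dimension. By Lemma 2.2, a general point $x\in X$ lies on a projective line $\Lambda\subseteq X$ such that
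$$\nabla h(y)\in\langle\nabla h(x)\rangle\quad\text{for all }y\in\Lambda.$$
Since $h$ is irreducible and non-linear, we may also assume that no gate form vanishes at $x$.

**Splitting the gradient into classes.** Let $F\subset E$ be the space of forms vanishing on $\Lambda$. It has dimension $r-2$, contains no gate form, and satisfies $P\in(F)$. So $F$ is balanced.

For a class $J$ over $F$, put $\phi_J=A_J/B_J$. This is a rational function of degree zero. Let $u_J$ be the common restriction to $\Lambda$ of the rescaled members of $J$. Let $v_J\in\mathbb K^r$ be the sum of the coefficient vectors of the rescaled red members, minus the corresponding sum for the blue members. Put $\phi=T_1/T_2$. Taking logarithmic derivatives and using (1), we have on $\Lambda$
$$\frac{\nabla\phi_J}{\phi_J}=\frac{v_J}{u_J},\qquad \frac{\nabla\phi}{\phi}=\sum_J\frac{v_J}{u_J}.$$

Since $\phi-1=P/T_2$ and $h\mid P$, the vector $\nabla\phi(y)$ is a multiple of $\nabla h(y)$ at every $y\in X$ with $T_2(y)\ne0$. So $\sum_Jv_J/u_J$ takes its values in $\langle\nabla h(x)\rangle$. The $u_J$ are pairwise non-proportional linear forms on $\Lambda$, so the functions $1/u_J$ are linearly independent. Therefore every $v_J$ lies in $\langle\nabla h(x)\rangle$. In other words, the differential of each $\phi_J$ vanishes on the tangent space of $X$ at $x$.

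**A smaller circuit divisible by $h$.** The class $J$ spans a proper subspace of $E$, because $\dim(F+\langle J\rangle)=r-1$. Up to a scalar, $\phi_J$ depends only on the set $J$, and there are finitely many sets of gate forms. So a single $J$ occurs for a Zariski dense set of points $x\in X$.

For this $J$, the restriction of $\phi_J$ to $X$ has zero differential. In characteristic zero it is therefore a constant $\kappa$. Then $h$ divides the non-zero polynomial $A_J-\kappa B_J$, and hence $h\in\mathbb K[\langle J\rangle]$.

Choose a gate form $\ell\notin\langle J\rangle$. Modulo $\ell$, the polynomial $h$ is still irreducible of degree $t\ge2$. But it divides $P$, which modulo $\ell$ is a non-zero product of linear forms. This is a contradiction. ∎

## 6 Proof of Proposition 1

We adapt the standard entropy proof of the Loomis–Whitney inequality; see [CGFS86]. In this section $H$ denotes entropy.

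Assume that $\Omega$ is non-empty, and let $W$ be its total weight. Choose $\omega\in\Omega$ with probability proportional to its weight, and put $z=z(\omega)$. Let $w(z)$ be the total weight of all elements at position $z$, and define
$$u=\log\frac{W}{\min(1,w(z))}.$$
Since $H(z)=\mathbb E[\log(W/w(z))]$, we have
$$H(z)\le\mathbb E[u]\qquad\text{and}\qquad\log W\le\mathbb E[u].\tag{6}$$

Let $G_i$ be the event $i\in I(\omega)$, and let $\gamma_i$ be its probability. Then $\sum_i\gamma_i=k$. Write $z_{-i}$ for $z$ with coordinate $i$ deleted.

Suppose $\gamma_i>0$. By (b), conditional on $G_i$, each value of the pair $(z,y_i)$ has probability at most $\min(1,w(z))/(\gamma_iW)$. Hence
$$H(z,y_i\mid G_i)\ge\mathbb E[u\mid G_i]+\log\gamma_i.$$
By (a), the label $y_i$ determines $z_{-i}$ on the event $G_i$. It takes at most $d$ values. Therefore
$$
\begin{aligned}
H(z_i\mid z_{-i})&\ge\gamma_i\,H(z\mid y_i,G_i)\\
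&\ge\gamma_i\bigl(H(z,y_i\mid G_i)-\log d\bigr)\\
&\ge\mathbb E[u\,\mathbf 1_{G_i}]+\gamma_i\log(\gamma_i/d).
\end{aligned}
$$
The resulting inequality also holds when $\gamma_i=0$, with the convention $0\log0=0$.

Now sum over $i$. The chain rule gives $\sum_iH(z_i\mid z_{-i})\le H(z)$. Exactly $k$ of the events $G_i$ occur, and convexity gives $\sum_i\gamma_i\log\gamma_i\ge k\log(k/m)$. Using (6), we obtain
$$\mathbb E[u]\ge H(z)\ge k\,\mathbb E[u]-k\log(md/k).$$
Thus $(k-1)\log W\le(k-1)\,\mathbb E[u]\le k\log(md/k)$, as required. ∎
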